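\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assm}{Assumption}
\newtheorem{rmrk}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\calb}{\mathcal{B}}

\title{Linear Nested PI Control Cannot Globally Stabilize Permanent Magnet Synchronous Motors with Moderate Viscous Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permanent magnet synchronous motor with viscous friction is known to be globally asymptotically stabilizable by PI control of its currents. We show that this property is lost when the usual outer PI speed loop is closed, and that tuning cannot recover it. We consider the $dq$ model without saturations, with positive friction and with electrical time constants at most half the mechanical one. For all positive values of the six PI gains, every constant load and every constant speed reference, an open set of initial conditions generates unbounded solutions. This holds for non-salient motors and for both signs of the saliency. It also holds with decoupling terms, if the two inductances are both overestimated or both underestimated, however slightly. For non-salient motors without decoupling, deleting the $q$-axis integrator restores global asymptotic stability under an explicit gain condition.
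\end{abstract}

\section{Introduction}
\label{sec1}

The textbook speed controller for the permanent magnet synchronous motor (PMSM) consists of three PI blocks \cite{LEO}. Two of them regulate the stator currents, and the third computes the reference for the $q$-current from the speed error. Ortega, Monshizadeh, Monshizadeh, Bazylev and Pyrkin \cite{ORT} proved that, in the presence of viscous friction, the two inner blocks achieve global asymptotic stability (GAS) if the proportional gain is large enough. They left the analysis of the complete scheme open, and replaced the outer PI by a model-based load estimator.

This paper answers the global stability question for the complete scheme, and the answer is negative. For any motor with positive friction whose electrical time constants are at most half the mechanical one, \emph{every} choice of positive gains produces an open set of unbounded solutions. If the friction is larger, the same is true whenever the proportional current gains exceed explicit thresholds. For surface-mounted and interior magnet motors ($L_d\le L_q$, without decoupling), it is enough to start from a steady state of sufficiently high speed. All these statements concern the unsaturated model used in \cite{ORT}.

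Positive results are available for related control laws. Some add nonlinear terms to the PI loops, see \cite{HER} and the discussion in \cite{ORT}, and others are linear time-varying or adaptive \cite{LOR}. The closest work is that of Verrelli and Tomei \cite{VER}, who report GAS of non-salient motors, outer PI included, for what they call a smooth version of the standard scheme.\footnote{Our description of \cite{VER} is based on its published abstract. Our negative result concerns only the law \eqref{ctrl} under Assumptions \ref{ass1} and \ref{ass2}.} We are not aware of an earlier impossibility result for the nested PI itself. In robotics, Zhao, Zhu and Guo \cite{ZHA} have recently constructed a manipulator that no PID controller with scalar gains regulates globally. The obstruction found here needs no specially constructed plant, since it is present in every motor of the class.

The reason is the following. At high speed the coupling between the axes dominates the current loops, so that each current is set by the integrator of the \emph{other} axis. The three integrators then act in series around a single loop. How this loop diverges depends on the reluctance torque. We use a Chetaev-type function \cite{KHA} when that torque is absent, and an invariant funnel for one of its signs. For the other sign we use averaging \cite{SAN} and energy estimates to construct a cycle of bursts that maps an amplitude $n$ to an amplitude of order at least $n^{7/6}$.

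Section \ref{sec2} gives the models and Section \ref{sec3} states the problem. The estimates on large solutions are derived in Section \ref{sec4}, and the main results follow in Section \ref{sec5}. Section \ref{sec6} discusses limitations and open questions.

\medskip\noindent{\bf Notation.} The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the motor, the controller, the load and the reference. We write $A\asymp B$ if $cB\le A\le CB$. Differential inequalities for norms are understood almost everywhere.

\section{Motor and Controller Models}
\label{sec2}

\subsection{The $dq$ model with nested PI control}

We use the model of \cite{ORT},
\begin{equation}
\label{sys}
\begin{aligned}
L_d\,di_d/dt&=-R_si_d+\omega L_qi_q+v_d,\\
L_q\,di_q/dt&=-R_si_q-\omega L_di_d-\omega\Phi+v_q,\\
J\,d\omega/dt&=-R_m\omega+n_p[(L_d-L_q)i_di_q+\Phi i_q]-\tau_L .
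\end{aligned}
\end{equation}
Here $i_d,i_q$ are the currents, $v_d,v_q$ the voltages and $\omega$ the electrical speed. The parameters $L_d,L_q,R_s,\Phi,J,n_p$ and the friction coefficient $R_m$ are positive, and the load $\tau_L$ is constant. For a constant reference $\omega^\star$, the controller is
\begin{equation}
\label{ctrl}
\begin{aligned}
\dot\chi&=\omega-\omega^\star,& i_q^r&=-a_I\chi-a_P(\omega-\omega^\star),\\
\dot z_d&=i_d,& v_d&=-k_{pd}i_d-k_{id}z_d-\omega\hat L_qi_q,\\
\dot z_q&=i_q-i_q^r,& v_q&=-k_{pq}(i_q-i_q^r)-k_{iq}z_q+\omega(\hat L_di_d+\hat\Phi),
\end{aligned}
\end{equation}
with six positive gains. The terms containing the constants $\hat L_d,\hat L_q,\hat\Phi$ are the customary decoupling. Setting these constants to zero gives the linear nested PI of \cite{ORT}. We define $\Delta_d:=L_d-\hat L_d$ and $\Delta_q:=L_q-\hat L_q$.

\subsection{Normalised closed loop}

\begin{lemma}
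\label{lem1}
Let $\Delta_d\Delta_q>0$. An invertible affine change of coordinates, in which $x,y,w$ are constant multiples of $i_d,i_q,\omega$, brings \eqref{sys}, \eqref{ctrl} to the form
\begin{equation}
\label{nf}
\begin{aligned}
\dot x&=-\alpha x+wy-Z,&\dot Z&=kx,\\
\dot y&=-\beta y-w(x+m)-V,&\dot V&=ly+gw+P,\\
\dot w&=-bw+(f+\sigma x)y-\tau,\qquad&\dot P&=a(w-w^\star).
\end{aligned}
\end{equation}
Here $a,f,g,k,l>0$, $\;m,\tau,w^\star\in\mathbb R$, and
$$
\alpha=\frac{R_s+k_{pd}}{L_d},\quad \beta=\frac{R_s+k_{pq}}{L_q},\quad b=\frac{R_m}{J},\quad \sigma=\operatorname{sign}[(L_d-L_q)\Delta_q],
$$
with $f=1$ if $\sigma=0$. Solutions $\zeta:=(x,y,w,Z,V,P)$ exist for all times and satisfy
\begin{equation}
\label{growth}
1+|\zeta(t)|\le Ce^{C|t-s|}(1+|\zeta(s)|).
\end{equation}
If $(x,y,w)$ is bounded on $[0,\infty)$, then so is $\zeta$.
\end{lemma}

\begin{proof}
Let $\rho:=(\Delta_d\Delta_q/(L_dL_q))^{1/2}$, $c_q>0$ and $c_d:=c_q\rho L_d/\Delta_q$. Put
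\begin{gather*}
x=c_di_d,\qquad y=c_qi_q,\qquad w=\rho\omega,\qquad w^\star=\rho\omega^\star,\qquad Z=\frac{c_dk_{id}}{L_d}z_d,\\
V=\frac{c_q}{L_q}(k_{iq}z_q+k_{pq}a_I\chi-k_{pq}a_P\omega^\star),\qquad P=\frac{c_qk_{iq}a_I}{L_q}\chi-gw^\star .
\end{gather*}
Substitution gives \eqref{nf} with $k=k_{id}/L_d$, $l=k_{iq}/L_q$, $\tau=\rho\tau_L/J$ and
\begin{gather*}
(a,g,m)=\frac{c_q}{\rho L_q}\big(k_{iq}a_I,\ k_{iq}a_P+k_{pq}a_I,\ \Phi-\hat\Phi+k_{pq}a_P\big),\\
f=\frac{\rho n_p\Phi}{Jc_q},\qquad \sigma=\frac{n_p(L_d-L_q)\Delta_q}{JL_dc_q^2}.
\end{gather*}
Choose $c_q$ so that $|\sigma|=1$ if $L_d\ne L_q$, and $f=1$ otherwise.

In the derivative of $H:=1+2x^2+(2+\sigma)y^2+w^2+Z^2+V^2+P^2$ the cubic terms cancel. Hence $|\dot H|\le CH$, which gives \eqref{growth}. If $(x,y,w)$ is bounded, integration of \eqref{nf} shows that $x(t+s)+sZ(t)$ and $y(t+s)+sV(t)+s^2P(t)/2$ are bounded in $t$ for $s=1,2$. Thus $Z,V,P$ are bounded.
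\end{proof}

We shall use the fact that \eqref{nf} is invariant under the \emph{reflection} that changes the signs of $y,w,V,P$ and of the parameters $\tau,w^\star$.

\section{Problem Formulation}
\label{sec3}

The closed loop has a unique equilibrium. There $i_d=0$, $\omega=\omega^\star$ and $i_q=(\tau_L+R_m\omega^\star)/(n_p\Phi)$. We ask whether it can be GAS under the following assumptions.

\begin{assm}
\label{ass1}
$\alpha>2b$ and $\beta>b$, that is,
$$
R_s+k_{pd}>2L_dR_m/J,\qquad R_s+k_{pq}>L_qR_m/J .
$$
\end{assm}

\begin{assm}
\label{ass2}
$\Delta_d\Delta_q>0$.
\end{assm}

\begin{rmrk}
Assumption \ref{ass1} is a weak form of the time-scale separation that motivates the nested design. It holds for all positive gains if $2L_d/R_s\le J/R_m$ and $L_q/R_s\le J/R_m$. The motor simulated in \cite{ORT} is an example, with $L_d/R_s=5.2$ ms, $L_q/R_s\approx9.2$ ms and $J/R_m\approx18$ ms. Assumption \ref{ass2} is automatic without decoupling.
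\end{rmrk}

There are three scenarios.
\begin{description}
\item[S1] $\sigma=0$, the non-salient motor $L_d=L_q$.
\item[S2] $\sigma=1$, which without decoupling means $L_d>L_q$.
\item[S3] $\sigma=-1$, which without decoupling means $L_d<L_q$.
\end{description}

By the \emph{steady state of speed $\omega_0$} we mean the equilibrium of \eqref{sys}, \eqref{ctrl} for the reference $\omega_0$. Taking it as initial condition describes a step of the reference from $\omega_0$ to $\omega^\star$. In the coordinates of \eqref{nf} it has $w=w_0:=\rho\omega_0$ and
\begin{equation}
\label{steady}
x=0,\qquad y=(bw_0+\tau)/f,\qquad Z=w_0y,\qquad |V|+|P|\le C(1+|w_0|).
\end{equation}

\section{Large-Signal Analysis}
\label{sec4}

Assumptions \ref{ass1} and \ref{ass2} hold throughout this section, and $\tilde w:=w-w^\star$.

\subsection{An instability function for the non-salient motor}

\begin{lemma}
\label{lem2}
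Let $\sigma=0$. There are a polynomial $F(\zeta)$ and a time $T>0$ such that the set $K$ of initial conditions with $F(\zeta(T))\le F(\zeta(0))+1$ is bounded. Moreover, $F\to+\infty$ along the states \eqref{steady} as $|w_0|\to\infty$.
\end{lemma}

\begin{proof}
Let $\gamma:=\alpha-2b>0$ and define
$$
N:=\dot w=y-bw-\tau,\qquad U:=V+(\beta b+m)w+\beta\tau,\qquad \Theta:=Z-bw^2+2bx .
$$
With $B:=(l+\beta b+m)N+(lb+g)w+l\tau$, system \eqref{nf} gives
\begin{align*}
\dot N&=-(b+\beta)N-wx-U,&\dot U&=P+B,\\
\dot x&=-\gamma x-\Theta+wN+\tau w,&\dot\Theta&=(k-2b\gamma)x-2b\Theta+2b\tau w .
\end{align*}
Set $\lambda:=1/(k+2b\gamma)$ and
$$
F_1:=\tfrac12(N^2+x^2+\lambda\Theta^2)+U\tilde w-\frac{P^2}{2a},\qquad
F_2:=N\tilde w+\frac{UP}{a}+\frac{Z^2}{2bk}.
$$
In both derivatives the cubic terms and the terms containing $U$ cancel:
\begin{align*}
\dot F_1&=-(b+\beta)N^2-\big[\gamma x^2+4b\gamma\lambda x\Theta+2b\lambda\Theta^2\big]+\tau w(x+2b\lambda\Theta)+B\tilde w,\\
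\dot F_2&=(P^2+BP)/a+N^2-(b+\beta)N\tilde w+w^\star wx+x\Theta/b-2x^2 .
\end{align*}
The bracket is positive definite because $2b\gamma\lambda<1$. By Young's inequality,
\begin{align*}
\dot F_1&\le-c(N^2+x^2+\Theta^2)+C(1+w^2),\\
\dot F_2&\ge P^2/(2a)-C(N^2+x^2+\Theta^2+1+w^2).
\end{align*}
Hence, for a small $\mu>0$, the function $F:=\mu F_2-F_1$ satisfies
\begin{equation}
\label{dotF}
\dot F\ge c_0D-C_0(1+w^2),\qquad D:=N^2+x^2+\Theta^2+P^2,
\end{equation}
with $c_0,C_0>0$. At the states \eqref{steady} we have $N=x=0$, $\Theta=\tau w_0$ and $Z=bw_0^2+\tau w_0$. Therefore $F=\mu bw_0^4/(2k)+O(1+|w_0|^3)$, which proves the last claim.

Fix $T$ with $a^2T^2/12>C_0/c_0$, and let $\|\cdot\|$ be the norm of $L^2(0,T)$. By \eqref{dotF}, solutions starting in $K$ satisfy
\begin{equation}
\label{intD}
c_0\int_0^TD\,dt\le1+C_0T+C_0\|w\|^2 .
\end{equation}
Suppose that $r:=\|w\|\to\infty$ along a sequence of such solutions. Since $\dot w=N$, the functions $w/r$ are bounded in $H^1(0,T)$. A subsequence converges uniformly to a continuous $\varphi$ with $\|\varphi\|=1$. By \eqref{intD}, in $L^2(0,T)$,
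$$
Z/r^2=(bw^2+\Theta-2bx)/r^2\to b\varphi^2,\qquad \dot Z/r^2=kx/r^2\to0 .
$$
So $\varphi^2$ is constant and, by continuity, $\varphi\equiv\pm T^{-1/2}$. It follows that $(P(t)-P(0))/r\to a\varphi t$ uniformly, and
$$
\liminf\frac{\|P\|^2}{r^2}\ge\min_{s\in\mathbb R}\int_0^T(s+a\varphi t)^2dt=\frac{a^2T^2}{12}>\frac{C_0}{c_0}.
$$
This contradicts \eqref{intD}.

Thus $\|w\|$ and $\int_0^TD\,dt$ are bounded on $K$. Then $w$ is uniformly bounded, and $x,y,Z,P,\dot V$ are bounded in $L^2$. Integrating $V=-\dot y-\beta y-w(x+m)$ against a fixed bump function bounds a weighted mean of $V$, so $V$ is bounded too. Hence $\zeta$ is bounded in $L^2(0,T)$, and \eqref{growth} bounds $\zeta(0)$.
\end{proof}

\begin{rmrk}
Combining $x$ with $w^2$, and the resulting coefficient $\alpha-2b$, are familiar from the Lorenz equations. The open-loop non-salient motor is known to reduce to these equations \cite{HEM}.
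\end{rmrk}

\subsection{High-speed regime of the salient motor}

Let $\sigma=\pm1$. We describe a regime in which $x\approx-V/w$, $y\approx Z/w$ and the reluctance torque balances the friction. For $w>0$ define the following functions of the state:
$$
\psi:=\dot x/w,\qquad \xi:=-\dot y/w,\qquad \nu:=\dot w/w,\qquad R:=(\psi^2+\xi^2+\nu^2)^{1/2},\qquad S:=-\sigma Z .
$$
Let $\theta:=\min\{\alpha,\beta\}-b>0$ and $\delta:=\min\{1,b/4,\theta/4\}$. For $\kappa>0$ consider the open set
$$
\Sigma:=\{\,1+|x|+|y|<\kappa w,\quad 0<P<\kappa V,\quad R<\delta/2\,\}.
$$

\begin{lemma}
\label{lem3}
There is $\kappa>0$ with the following properties. On $\Sigma$ we have $S>0$, and the inequalities
\begin{equation}
\label{slow}
V\le\kappa S^2,\qquad S\le\kappa V^2
\end{equation}
hold strictly. If a solution starts in $\Sigma$ then, as long as \eqref{slow} holds, $V,S,P$ are positive and
\begin{equation}
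\label{spin}
|x|+|y|\le w\asymp(VS)^{1/3},\qquad \dot P\asymp w,\qquad \dot V-P\asymp w,\qquad \sigma\frac{d}{dt}S^{4/3}\asymp V^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
We work in the region
\begin{equation}
\label{reg}
1+|x|+|y|\le\ep w,\qquad 0\le P\le\ep V,\qquad R\le\delta,
\end{equation}
where $\ep$ is small. All constants are independent of $\ep$.

\emph{Step 1: sizes.} From \eqref{nf},
$$
\sigma xy/w=b+\nu+O(\ep),\qquad x=-V/w+O(1),\qquad y=Z/w+O(1).
$$
The first relation gives $|xy|\ge bw/2$, so $|x|,|y|\ge b/(2\ep)$. The other two therefore hold with relative error $O(\ep)$. Consequently $V,S>0$ and
\begin{equation}
\label{sizes}
w^3\asymp VS,\qquad \frac{|x|}{w}\asymp\Big(\frac{V}{S^2}\Big)^{1/3},\qquad \frac{|y|}{w}\asymp\frac wV\asymp\Big(\frac{S}{V^2}\Big)^{1/3}.
\end{equation}
Since $\sigma\dot S=-kx\asymp V/w$, all of \eqref{spin} holds in \eqref{reg}.

\emph{Step 2: the bound on $R$.} Put
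$$
u:=y/w,\qquad v_1:=(x+m)/w,\qquad v_2:=(x+\sigma f)/w,\qquad h:=\dot V/w^2 .
$$
By Step 1, $\dot V=O(\ep V)=O(\ep|x|w)$. Also $\ddot V=O(w)$. Hence $u,v_j,h,\dot h$ and $wuh$ are $O(\ep)$, and
\begin{equation}
\label{uv}
\dot u=-\xi+O(\ep),\qquad \dot v_j=\psi+O(\ep),\qquad \sigma wuv_j=b+\nu+O(\ep).
\end{equation}
The corrected variables
$$
\xi_1:=\xi-\nu u,\qquad \psi_1:=\psi+\nu v_1+h,\qquad \nu_1:=\nu-\sigma(u\xi+v_2\psi)
$$
differ from $\xi,\psi,\nu$ by $O(\ep)$. Differentiating \eqref{nf} gives
\begin{gather*}
\dot\psi=-(\alpha+\nu)\psi-w\xi_1-kx/w,\qquad \dot\xi=-(\beta+\nu)\xi+w\psi_1,\\
\dot\nu=-(b+\nu)\nu+\sigma w(u\psi-v_2\xi)=-3(b+\nu)\nu+\sigma w(u\psi_1-v_2\xi_1)+O(\ep).
\end{gather*}
Together with \eqref{uv}, this yields
\begin{align*}
\dot\xi_1&=-(\beta-b-\nu)\xi_1+w(1-\sigma u^2)\psi_1+O(\ep),\\
\dot\psi_1&=-(\alpha-b-\nu)\psi_1-w(1+\sigma v_1v_2)\xi_1+O(\ep),\\
\dot\nu_1&=-3(b+\nu)\nu_1+\sigma(\xi^2-\psi^2)+O(\ep).
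\end{align*}
Let $G:=(1+\sigma v_1v_2)\xi_1^2+(1-\sigma u^2)\psi_1^2+\nu_1^2$, so that $G=R^2+O(\ep)$. The two weights have derivatives $O(\ep)$, and the terms with the factor $w$ cancel in $\dot G$. Thus
$$
\dot G\le-(2\theta-4\delta)(\xi^2+\psi^2)-4b\nu^2+C\ep\le-cG+C\ep .
$$
If $R(0)<\delta/2$, then $R^2\le\delta^2/4+C\ep$ while \eqref{reg} holds. Fix $\ep$ so small that this is less than $\delta^2$.

\emph{Step 3: persistence.} Take $\kappa<\ep$, so that $\Sigma$ lies in the interior of \eqref{reg}. By \eqref{sizes}, $V/S^2$ and $S/V^2$ are at most $C\kappa^3$ on $\Sigma$, and this is less than $\kappa$ if $\kappa$ is small. While \eqref{slow} and \eqref{reg} hold, $P$ increases and
$$
\frac{1+|x|+|y|}{w}\le C\kappa^{1/3},\qquad
\frac{d}{dt}\frac PV\le C\frac wV-\Big(\frac PV\Big)^2\le C\kappa^{1/3}-\Big(\frac PV\Big)^2 .
$$
Choose $\kappa$ with $C\kappa^{1/3}<\ep^2$. Then no inequality in \eqref{reg} can become an equality while \eqref{slow} holds.
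\end{proof}

\subsection{The burst cycle}

In this subsection $\sigma=-1$, so $S=Z$ decreases in the high-speed regime and that regime is only transient. We show that a large $Z$ launches the motor into it. While $Z$ discharges, the speed integrator winds up. The rotor then stalls near $x=f$, where the reluctance torque cancels the magnet torque, and $Z$ is recharged to a higher level.

Define $A:=\dot x=wy-Z-\alpha x$, $\ \Omega:=(w^2+y^2+k)^{1/2}$ and
$$
X:=\frac{fy^2-mw^2-(b+\beta)wy-wV-\tau y}{\Omega^2},\qquad \eta:=x-X .
$$
Differentiating $A$ gives the exact oscillator equations
\begin{equation}
\label{osc}
\dot\eta=A-\dot X,\qquad \dot A=-\alpha A-\Omega^2\eta .
\end{equation}
For $M>0$ define the open set of \emph{charged states}
$$
\calb_M:=\big\{Z>0,\ \ y>0,\ \ |x|<M,\ \ |y|+|w|+|V|+|P|+|A|<M\sqrt Z\big\}.
$$

\begin{lemma}[Launch]
\label{lem4}
For every $M$ there is $C_M$ with the following property. For all large $n$, every solution that starts in $\calb_M$ with $Z(0)=n$ reaches a point of $\Sigma$ where $|Z-n|\le C_M$ and $V\le C_M\sqrt n$.
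\end{lemma}

\begin{proof}
It suffices to show that every sequence of such solutions with $n\to\infty$ has a subsequence for which the conclusion holds with some constant. Constants in this proof may depend on the subsequence.

\emph{Step 1: averaging.} Let $\ep:=n^{-1/2}$. Multiply $w,y,V,P,A,\Omega$ by $\ep$, keeping their names. Then
\begin{align*}
\dot w&=-bw+(f-X-\eta)y-\ep\tau,&\dot V&=ly+gw+P,&\dot\eta&=A/\ep-\dot X,\\
\dot y&=-\beta y-w(X+\eta+m)-V,&\dot P&=a(w-\ep w^\star),&\dot A&=-\alpha A-\Omega^2\eta/\ep,
\end{align*}
where $\tau,k$ are replaced by $\ep\tau,\ep^2k$ in the formulas for $X$ and $\Omega$. Let $q:=(w,y,V,P)$ and $I:=\Omega\eta^2+A^2/\Omega$. By the definitions of $A$ and $\calb_M$, initially $y>0$, $wy=1+O(\ep)$ and $(q,I)$ is bounded. Pass to a subsequence along which $(q,I)(0)$ converges. We have
\begin{equation}
\label{dotI}
\dot I=\frac{\dot\Omega}{\Omega}\Big(\Omega\eta^2-\frac{A^2}{\Omega}\Big)-2\Omega\eta\dot X-2\alpha\frac{A^2}{\Omega}.
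\end{equation}
The quantities $\dot q,\dot\Omega,\dot X$ are affine in $\eta$, with coefficients smooth in $(q,\ep)$ for $w>0$. The coefficient of $\eta$ in $\dot X$ is $-\Gamma$, where $\Gamma:=y\,\partial_wX+w\,\partial_yX$.

While $(q,I)$ stays in a compact subset of $\{w>0\}$, the derivative $\dot q$ is bounded and
$$
\ep\frac{d}{dt}\big(A,\ \eta A,\ A^3,\ \eta^2A\big)=\big(-\Omega^2\eta,\ A^2-\Omega^2\eta^2,\ -3\Omega^2\eta A^2,\ 2\eta A^2-\Omega^2\eta^3\big)+O(\ep).
$$
Integration by parts shows that each of $\eta$, $\ \Omega\eta^2-A^2/\Omega$, $\ \eta A^2$ and $\eta^3$, multiplied by a smooth function of $(q,\ep)$, has integral $O(\ep)$ over bounded intervals. By \eqref{dotI}, $(q,I)$ therefore satisfies, up to $O(\ep)$, the integral form of the following \emph{limit system}: the equations for $q$ with $\eta=\ep=0$, together with $\dot I=(\Gamma-\alpha)I$. By Gronwall's inequality, $(q,I)$ converges to the solution of the limit system on every compact interval on which that solution exists and has $w>0$.

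\emph{Step 2: the limit system.} The definition of $X$ makes $wy$ constant, so $y=1/w$ and
\begin{equation}
\label{lim}
\frac{\dot w}{w}=\frac{wV+(f+m)w^2+\beta-bw^4}{1+w^4}=:\nu_0,\qquad \dot V=\frac lw+gw+P,\qquad \dot P=aw .
\end{equation}
We have $\frac12\frac{d}{dt}(w^2-y^2)=-bw^2+\beta y^2+f+m+Vy$ and $w^2+y^2=((w^2-y^2)^2+4)^{1/2}$. Hence $w^2+y^2+V^2+P^2$ grows at most exponentially. So the solution exists for all $t\ge0$ and has $w>0$.

First, $V\to\infty$. If $\int_0^\infty w\,dt=\infty$, this follows from $P\to\infty$. Otherwise $P$ is bounded, and it follows from the Cauchy--Schwarz bound $\int_0^tw^{-1}ds\ge ct^2$.

Next, fix any $W>0$. For large $t$, \eqref{lim} gives $\nu_0\ge\beta/(1+W^4)$ whenever $w\le W$. Thus $w\to\infty$, and so $P\to\infty$ and eventually $\dot V\ge P>0$. The ratio $r:=w^3/V$ satisfies
\begin{equation}
\label{ratio}
\dot r=3+o(1)-\big(3b+\dot V/V+o(1)\big)r .
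\end{equation}
It is therefore bounded, and $w/V\to0$. From $\frac{d}{dt}(P/V)\le aw/V-(P/V)^2$ we get $P/V\to0$, and hence $\dot V/V\to0$. Now \eqref{ratio} gives $r\to1/b$. Consequently $\nu_0\to0$, $X/w^2\to-b$ and
$$
\Gamma=-(b+\beta)+\frac{2(f-m)-V/w-4X}{w^2+y^2}\ \longrightarrow\ 2b-\beta .
$$
Since $\alpha+\beta>2b$, we conclude that $I\to0$.

\emph{Step 3: entrance into $\Sigma$.} Fix a time $T$ and let $n\to\infty$. At time $T$ the true solution satisfies
$$
\nu=\nu_0-\eta/w^2+o(1),\qquad \xi=\eta+\nu_0/w^2+o(1),\qquad \eta^2\le I/\Omega,\qquad \psi^2\le I\Omega/w^2 .
$$
Since $x$ is bounded on $[0,T]$, the ratio $(1+|x|+|y|)/w$ of the \emph{unscaled} variables tends to the value of $1/w^2$ on the limit solution. By Step 2, a large $T$ places the state in $\Sigma$ for all large $n$. Finally, the scaled $V(T)$ and $Z(T)-n=k\int_0^Tx\,dt$ are bounded.
\end{proof}

\begin{lemma}[Discharge]
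\label{lem5}
For large $n$, the solution of Lemma \ref{lem4} subsequently reaches a state where
$$
P\asymp n^{7/6},\qquad |x|+|y|+|w|+|Z|\le Cn^{5/6},\qquad |V|\le Cn^{3/2}.
$$
The constants may depend on $M$.
\end{lemma}

\begin{proof}
Restart time at the point of $\Sigma$ given by Lemma \ref{lem4}. Let $t_1\le\infty$ be the first time at which $Z=n^{5/6}$ or equality occurs in \eqref{slow}. Lemma \ref{lem3} applies up to $t_1$. Thus $Z$ decreases while $V$ and $P$ increase, and $Z<\kappa V^2$ persists.

Put $\bar V:=V/\sqrt n$ and $\bar P:=P/\sqrt n$, so that $0<\bar P(0)\le\bar V(0)\le C$. By \eqref{spin},
$$
\dot{\bar P}\le C\bar V^{1/3},\qquad \bar P\le\dot{\bar V}\le\bar P+C\bar V^{1/3},
$$
and $\dot{\bar P}\ge c\bar V^{1/3}$ while $Z\ge n/2$. For a large constant $\Lambda$, comparison gives
\begin{gather*}
\bar V\le\Lambda(1+t)^3,\qquad \bar P\le\Lambda^{2/3}(1+t)^2,\\
\bar V\ge\Lambda^{-1}t^3,\qquad \bar P\ge\Lambda^{-2/3}t^2\qquad\text{while }Z\ge n/2 .
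\end{gather*}
Recall that $-\frac{d}{dt}Z^{4/3}\asymp n^{1/3}\bar V^{2/3}$. Hence, before $t_1$, the inequality $Z\ge n/2$ can hold for a time of at most $Cn^{1/3}$, and $Z$ cannot reach $n/2$ earlier than $cn^{1/3}$. Once it has done so, we have $V\ge cn^{3/2}$, $P\ge cn^{7/6}$ and $\frac{d}{dt}Z^{4/3}\le-cn$. Therefore $t_1\le Cn^{1/3}$.

At $t_1$ we get $P\le Cn^{7/6}$ and $V\le Cn^{3/2}<\kappa n^{5/3}\le\kappa Z^2$. So $Z(t_1)=n^{5/6}$, and in particular $P\ge cn^{7/6}$. The bounds on $x,y,w$ follow from \eqref{spin}.
\end{proof}

The last stage is stated in the reflected variables, where $P$ is negative.

\begin{lemma}[Stall and recharge]
\label{lem6}
There are $M_0,c_1>0$ such that the following holds for all large $p$. Suppose that at $t=0$
$$
P=-lp,\qquad |x|+|w|+|Z|\le p^{8/11},\qquad |y|+|V|\le p^2 .
$$
Then either $Z(t)\to\infty$, or the solution reaches a point of $\calb_{M_0}$ with $Z\ge c_1p$.
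\end{lemma}

\begin{proof}
Let $Y:=-P/l$, so that $\dot Y=-a\tilde w/l$, and let $e:=(y-Y,\ V+\beta Y)^\top$. Then
$$
\dot e=\begin{bmatrix}-\beta&-1\\ l&0\end{bmatrix}e+\begin{bmatrix}-w(x+m)-\dot Y\\ gw+\beta\dot Y\end{bmatrix}.
$$
The matrix is Hurwitz, so a suitable Euclidean norm $d$ of $e$ satisfies
\begin{equation}
\label{dotd}
\dot d\le-cd+C(1+|w|)(1+|x|),\qquad |\dot y|+|\dot V|\le Cd+C(1+|w|)(1+|x|).
\end{equation}

\emph{Step 1: dissipation.} The function $E:=w^2+(x-f)^2+(Z-\alpha f)^2/k$ obeys
$$
\tfrac12\dot E=-bw^2-\tau w-\alpha x^2+fZ\le-c(w^2+x^2)+C(1+\sqrt E).
$$
Hence, on $[0,2\sqrt p]$,
$$
|Z|\le Cp^{8/11},\qquad \int(w^2+x^2)\,dt\le Cp^{16/11},\qquad |Y-p|\le Cp^{43/44},
$$
where the last bound uses Cauchy--Schwarz. By \eqref{dotd} and $d(0)\le Cp^2$, the integral of $d$ over $[\sqrt p/2,\sqrt p]$ is also at most $Cp^{16/11}$. So at some time $t_1$ in this interval, $d+w^2+x^2\le Cp^{21/22}$.

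\emph{Step 2: stall.} Consider times in $[t_1,2\sqrt p]$ up to which $d+w^2+x^2\le p^{43/44}$. There $y\asymp p$ and $|\dot y|\le Cp$, so $Z/y$ and its derivative are bounded. With $u:=w-Z/y$,
$$
\dot x=-\alpha(x-f)+yu+O(1),\qquad \dot u=-bu-y(x-f)+O(1).
$$
Thus $h:=|(x-f,u)|$ satisfies $\dot h\le-ch+C$. Combined with \eqref{dotd}, this gives
$$
d+w^2+x^2\le C\big(1+p^{21/22}e^{-c(t-t_1)}\big).
$$
The bound $p^{43/44}$ is therefore not reached. Restart time at $2\sqrt p$. Then
$$
d(0)+|w(0)|+|x(0)|\le C,\qquad Y(0)=p+o(p),\qquad Z(0)=o(p).
$$
In particular, $Q:=\eta^2+A^2/\Omega^2$ satisfies $Q(0)<Q_0$ for a constant $Q_0\ge1$.

\emph{Step 3: recharge.} Let $\ep$ be small and independent of $p$. For large $p$ the solution starts in the interior of the region
\begin{equation}
\label{reg2}
Q\le Q_0,\qquad d\le\ep Y,\qquad |Z|\le\ep^2Y^2,\qquad Y\ge\ep^{-2}.
\end{equation}
The following estimates hold in this region, with constants independent of $\ep$. First, $y=Y(1+O(\ep))$ and $V=-\beta y+O(\ep y)$. Hence $X$, and so $x$, is bounded. From $wy=Z+\alpha x+A$ and $|A|\le C(|w|+y)$ we get
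\begin{equation}
\label{wZ}
w=Z/y+O(1)=O(\ep^2Y).
\end{equation}
It follows that $X=f+O(\ep)$, $\dot Y=O(\ep^2Y)$ and $\dot w=-y(\eta+O(\ep))$. By \eqref{dotd}, $\dot y$ and $\dot V$ are $O(\ep y)$. Thus $\dot\Omega/\Omega=O(\ep)$. Moreover,
\begin{gather*}
\partial_wX=-\frac{2mw+(b+\beta)y+V+2wX}{\Omega^2}=\frac{-b+O(\ep)}{y},\\
\partial_yX=\frac{2(f-X)y-(b+\beta)w-\tau}{\Omega^2}=\frac{O(\ep)}{y},\qquad \partial_VX=-\frac{w}{\Omega^2}=\frac{O(\ep)}{y},
\end{gather*}
so that $\dot X=b\eta+O(\ep)$. Now \eqref{osc} and \eqref{dotd} give
$$
\dot Q=-2b\eta^2-2\alpha\frac{A^2}{\Omega^2}+O(\ep)\le-2bQ+C\ep,\qquad \frac{d}{dt}\Big(\frac dY\Big)\le-c\,\frac dY+C\ep^2 .
$$
Fix $\ep$ small enough. Then the first two inequalities of \eqref{reg2} stay strict. Also, after a time independent of $p$, we have $|x-f|\le f/2$ and hence $\dot Z\ge kf/2$.

While $t\le p$ and $Y\ge p/2$, we have $|Z|\le Cp$, and so $|\dot Y|\le C$ by \eqref{wZ}. The solution therefore stays in \eqref{reg2} up to a time $cp$, at which $Z\ge c_1p$ for some $c_1>0$. From then on, while \eqref{reg2} holds, $Z$ increases and $Y\ge\sqrt Z/\ep>\ep^{-2}$.

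If the solution never reaches the boundary of \eqref{reg2}, then $Z\to\infty$. Otherwise it reaches a point with $Z=\ep^2Y^2\ge c_1p$. There $y>0$, $x$ is bounded, and $y,w,V,P,A$ are $O(Y)=O(\sqrt Z/\ep)$. This determines $M_0$.
\end{proof}

\section{Main Results}
\label{sec5}

\subsection{Impossibility of global stabilization}

\begin{prop}
\label{pro1}
Consider the PMSM \eqref{sys}, with $R_m>0$, in closed loop with \eqref{ctrl}. Let the six gains be positive, let $\tau_L$ and $\omega^\star$ be arbitrary, and let Assumptions \ref{ass1} and \ref{ass2} hold. There is a nonempty open set $\mathcal U\subset\mathbb R^6$ of initial conditions from which $(i_d,i_q,\omega)$ is unbounded on $[0,\infty)$. In particular, the equilibrium is neither globally nor almost globally attractive. The set $\mathcal U$ can be chosen so that:
\begin{enumerate}
\item[(i)] in scenario S1, it contains every steady state with $|\omega_0|$ large enough, and the norm of every solution starting in it tends to infinity;
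\item[(ii)] in scenario S2, $\omega(t)\asymp t^{5/2}$ as $t\to\infty$ for every solution starting in it;
\item[(iii)] in scenario S3, it contains every steady state with $|\omega_0|$ large enough.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma \ref{lem1}, $(i_d,i_q,\omega)$ is unbounded whenever $\zeta$ is.

(i) With $F,K,T$ from Lemma \ref{lem2}, let $\mathcal U:=\{F>\sup_KF\}$. This set is open, is disjoint from $K$, and contains the states \eqref{steady} for large $|w_0|$. If $\zeta(0)\in\mathcal U$, induction gives $F(\zeta(jT))\ge F(\zeta(0))+j$ for all integers $j\ge0$. Hence $|\zeta(jT)|\to\infty$, and $|\zeta(t)|\to\infty$ by \eqref{growth}.

(ii) Start at a large time $t_0$ and consider the funnel defined by $S>0$ and
\begin{equation}
\label{funnel}
\Lambda^{-1}<\frac{V}{t^{9/2}}<\Lambda,\qquad \Lambda^{-1}<\frac{S^{4/3}}{t^4}<\Lambda,\qquad \Lambda^{-2/3}<\frac{P}{t^{7/2}}<\Lambda^{2/3}.
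\end{equation}
For given $\Lambda>1$ and large $t_0$, both \eqref{slow} and $(VS)^{1/3}\le P$ hold on its closure. Let $\mathcal U$ be the set of points of $\Sigma$ that satisfy \eqref{funnel} at $t=t_0$. For a solution starting there, Lemma \ref{lem3} gives, up to the first exit time from the funnel,
\begin{gather*}
c\Lambda^{-2/3}\le\frac{\dot V}{t^{7/2}}\le C\Lambda^{2/3},\qquad
c\Lambda^{-2/3}\le\frac1{t^3}\frac{d}{dt}S^{4/3}\le C\Lambda^{2/3},\\
c\Lambda^{-7/12}\le\frac{\dot P}{t^{5/2}}\le C\Lambda^{7/12},
\end{gather*}
with $c,C$ independent of $\Lambda$. Since $7/12<2/3<1$, for large $\Lambda$ the motion is strictly inward on each of the six faces. So the solution never exits, and $w\asymp(VS)^{1/3}\asymp t^{5/2}$.

To see that $\mathcal U$ is nonempty, take $V=t_0^{9/2}$, $Z=-t_0^3$, $P=t_0^{7/2}$ and $w=b^{-1/3}t_0^{5/2}$. Let $x,y$ solve the linear equations $\dot x=\dot y=0$, so that $\xi=\psi=0$. As $t_0\to\infty$ we have $x\sim-V/w$ and $y\sim Z/w$. Hence $\nu$, $(1+|x|+|y|)/w$ and $P/V$ tend to zero, and the state lies in $\Sigma$.

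(iii) The states \eqref{steady} have $x=A=0$ and $Z\asymp w_0^2$ for large $|w_0|$. Fix $M\ge M_0$ so large that they belong to $\calb_M$ or to its reflection. All constants are chosen to be valid for both signs of $(\tau,w^\star)$.

Start in $\calb_M$ with $Z=n$ large. Lemmas \ref{lem4} and \ref{lem5} lead to a state with $p:=P/l\asymp n^{7/6}$ and
$$
|x|+|y|+|w|+|Z|\le Cp^{5/7},\qquad |V|\le Cp^{9/7}.
$$
Since $5/7<8/11$, Lemma \ref{lem6} applies to the reflected solution. Thus either $Z(t)\to\infty$, or the reflected solution reaches $\calb_M$ with
$$
Z\ge c\,n^{7/6}\ge2n .
$$
This holds for all $n$ above some $n_0$, so the argument can be repeated indefinitely. In all cases $\sup_{t\ge0}Z(t)=\infty$. Take for $\mathcal U$ the union of $\calb_M\cap\{Z>n_0\}$ and its reflection.
\end{proof}

\begin{rmrk}
Let $L_d=L_q=L$ and $\hat L_d=\hat L_q=\hat L$, with positive gains satisfying Assumption \ref{ass1}. If $\hat L=L$, the closed loop is affine. Otherwise Assumption \ref{ass2} holds. The equilibrium is therefore GAS \emph{if and only if} $\hat L=L$ and the resulting system matrix is Hurwitz. Global stability obtained by decoupling tolerates no error in the inductance.
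\end{rmrk}

\subsection{Recovering global stability by deleting an integrator}

The integrator $z_q$ is not needed for regulation. At any equilibrium, $\dot\chi=0$ and $\dot z_d=0$ already force the desired values of $\omega$, $i_d$ and $i_q$. For non-salient motors, deleting it allows the incremental energy argument of \cite{ORT} to go through with one additional cross term.

\begin{prop}
\label{pro2}
Let $L_d=L_q=L$ and $\hat L_d=\hat L_q=\hat\Phi=0$. In \eqref{ctrl}, set $k_{iq}=0$, discard $z_q$, and keep the other gains positive. The equilibrium is GAS if
\begin{equation}
\label{gas}
4(R_s+k_{pd})\big[R_m(\Phi+k_{pq}a_P)-Jk_{pq}a_I\big]>\frac{L^2(\tau_L+R_m\omega^\star)^2}{n_p\Phi}.
\end{equation}
\end{prop}

\begin{proof}
Use the coordinates $x,y,w,Z,V$ of Lemma \ref{lem1}. Stars denote equilibrium values and tildes denote deviations from them. Then
\begin{gather*}
\dot x=-\alpha x+w\tilde y+y^\star\tilde w-\tilde Z,\qquad \dot{\tilde y}=-\beta\tilde y-wx-m\tilde w-\tilde V,\\
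\dot{\tilde w}=-b\tilde w+\tilde y,\qquad \dot{\tilde Z}=kx,\qquad \dot{\tilde V}=g\tilde w .
\end{gather*}
Condition \eqref{gas} is equivalent to $4\alpha(mb-g)>(y^\star)^2$. In particular $mb>g$, so the quadratic form
$$
W:=\tfrac12\Big(x^2+\tilde y^2+\frac{\tilde Z^2}{k}+m\tilde w^2+2\tilde w\tilde V+\frac bg\tilde V^2\Big)
$$
is positive definite. Its derivative
$$
\dot W=-\alpha x^2+y^\star x\tilde w-(mb-g)\tilde w^2-\beta\tilde y^2
$$
is negative definite in $(x,\tilde y,\tilde w)$. If these three signals vanish identically, so do $\tilde Z$ and $\tilde V$. LaSalle's invariance principle \cite{KHA} completes the proof.
\end{proof}

\begin{rmrk}
Condition \eqref{gas} can always be met by increasing $a_P$. Formally setting $a_P=a_I=0$ gives the gain bound of \cite{ORT} for non-salient motors, when $\tau_L,\omega^\star\ge0$. Under Assumption \ref{ass1}, Proposition \ref{pro1} shows that reinstating any $k_{iq}>0$ destroys the GAS property.
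\end{rmrk}

\section{Conclusions and Future Research}
\label{sec6}

With positive friction, and under Assumptions \ref{ass1} and \ref{ass2}, no positive tuning makes the nested PI controller a global stabilizer of the PMSM, whatever the saliency. Stability guarantees for this scheme must therefore restrict the initial conditions, or else modify the control law. The following points remain open.

\medskip\noindent -- The initial conditions in Proposition \ref{pro1} are large and depend on the gains, and current and voltage limits are not modelled. The result is thus compatible with local or semiglobal stability and with the practical success of the scheme. Useful numerical bounds on the domain of attraction are still to be found.

\medskip\noindent -- The proofs do not cover $R_m=0$, heavily damped rotors that violate Assumption \ref{ass1}, or gain matrices that couple the two axes. Decoupling with $\Delta_d\Delta_q\le0$ is also not covered, apart from exact decoupling of the non-salient motor.

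\medskip\noindent -- We do not know whether deleting the $q$-axis integrator also allows global stabilization of salient motors.

\end{document}
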